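# The reach of submanifolds in Wasserstein space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamm, Moosmüller, Schmitzer and Thorpe introduced finite-dimensional submanifolds $\Lambda$ of the Wasserstein-2 space as a model for manifold learning. We ask whether they have tubular neighborhoods: does every probability measure close to $\Lambda$, however singular, have a unique nearest point in $\Lambda$? The answer depends on the shape of the supports. We first prove that $\Lambda$ has positive reach at every measure with a continuous density, and at every measure with a bounded density and convex support. We then show that every density bounded above and below on a smooth non-convex domain lies on a smooth geodesic of reach zero. For regular families on convex supports, the projection onto $\Lambda$ is Lipschitz, with a constant that tends to one as the neighborhood shrinks. For these families, linearized optimal transport is almost isometric from any nearby absolutely continuous reference. Without the additional regularity the projection is $1/2$-Hölder, and we close with examples showing that this exponent is optimal.

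## 1. Introduction

### 1.1. Motivation

**Submanifolds of Wasserstein space.** Let $\Omega\subset\mathbb R^d$ be compact and convex, and let $W$ be the Wasserstein-2 distance on $\mathcal P(\Omega)$. In [14], a submanifold of $\mathcal P(\Omega)$ is a compact family $\Lambda=\{\lambda_\theta\}$ of densities that are deformed into each other by $C^1$ gradient velocity fields. It is shown there that the metric and the tangent spaces of $\Lambda$ can be recovered from samples on $\Lambda$. Observed data usually lie only near $\Lambda$, since they are point clouds, pixelated images, or measures contaminated by outliers.

**Reach in manifold learning.** In Euclidean space, noise is handled through Federer's reach [11], the largest radius within which nearest points on a set are unique. A compact $C^2$ submanifold has reach $\tau>0$, and on its $r$-neighborhood, $r<\tau$, the nearest point projection is Lipschitz with constant $\tau/(\tau-r)$. A lower bound on the reach is a standard hypothesis in manifold learning [12, 20]. This suggests the question studied here:

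*Do the submanifolds of [14] have positive reach in $(\mathcal P(\Omega),W)$?*

The Euclidean proof uses the strong convexity of the squared distance. For $d\ge2$, the function $W(\cdot,\nu)^2$ need not even be semiconvex along geodesics [2, Example 9.1.5]. Moreover, every neighborhood of $\Lambda$ contains measures $\nu$ whose optimal maps from $\Lambda$ are discontinuous.

**Projections in Wasserstein space.** Nearest points on geodesically convex sets can fail to be unique [1]. They are unique on sets that are convex along generalized geodesics [2, Section 9.2]. The projection onto such sets was recently shown to be nonexpansive [8], following the case of a density bound [15]. A curved submanifold does not have this convexity. The reach of the set of Dirac masses is studied in [7]. In statistics, projection onto a parametric family is minimum Wasserstein distance estimation [4, 13]. We are not aware of a uniqueness theorem for general curved families in dimension $d\geq2$ that holds on a whole $W$-neighborhood.

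**Second variation and stability.** The second variation of $W^2$ is known for regular densities [6, 15]. Second derivatives in semi-discrete transport are computed in [9, 16]. What we need is a lower bound that is uniform in the target.

Optimal maps are in general only Hölder stable in the target [10]. Brenier potentials are Lipschitz stable when the source is uniform on a convex body [21], log-concave with compact support [17], or uniformly log-concave [17, 23]. Han and Zhu show that this Lipschitz stability fails for uniform sources on non-convex domains, and for some continuous positive densities on a square [15, Theorem 6.7 and Proposition 6.11]. Convexity of the support is decisive for the reach as well. The two properties are different, however, since our uniqueness theorem covers every bounded positive density on a square.

### 1.2. Outline and contribution

In Section 2 we consider a measure $\lambda\in\Lambda$ that has either a continuous density on $\mathbb R^d$, or a bounded density and convex support. Theorem 2.4 states that, near $\lambda$ and along geodesics $\gamma$ of the parameter manifold,
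$$W(\lambda_{\gamma(t)},\nu)^2\le(1-t)W(\lambda_{\gamma(0)},\nu)^2+tW(\lambda_{\gamma(1)},\nu)^2-(1-\varepsilon)t(1-t)W(\lambda_{\gamma(0)},\lambda_{\gamma(1)})^2$$
for all $\nu\in\mathcal P(\Omega)$ close to $\lambda$. Up to the arbitrarily small $\varepsilon$, this is the inequality that defines non-positive curvature. It implies that the reach is positive and that the projection $P$ onto $\Lambda$ is $1/2$-Hölder.

Section 3 contains the converse. Let $\lambda$ have a density bounded above and below on a smooth connected domain. By Theorem 3.1, all submanifolds through $\lambda$ have positive reach at $\lambda$ if and only if the domain is convex. The counterexamples are geodesics, so no bound on the extrinsic curvature of $\Lambda$ can exclude them.

In Section 4 we assume that the densities and their convex supports vary regularly. No log-concavity is required. Theorem 4.3 gives an analogue of Federer's estimate on the $r$-neighborhood of $\Lambda$,
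$$W(P\nu,P\nu')\le\big(1+Cr^{1/(d+1)}\big)\,W(\nu,\nu').$$
It also shows that linearized optimal transport on $\Lambda$ has local distortion $1+O(r^{2/(d+1)})$ for an arbitrary absolutely continuous reference within distance $r$.

The examples of Section 5 show that the exponent $1/2$ in Theorem 2.4 is optimal. They also show that neither of the two regularity hypotheses of Section 4 can be dropped.

### 1.3. Notation and setting

- $\mathcal P_{\rm ac}(\Omega)$ is the set of absolutely continuous measures in $\mathcal P(\Omega)$, and $U_r(\lambda):=\{\nu\in\mathcal P(\Omega):W(\nu,\lambda)<r\}$.
- For $\mu\in\mathcal P_{\rm ac}(\Omega)$ and $\nu\in\mathcal P(\Omega)$, the optimal map from $\mu$ to $\nu$ is $\nabla u$ with $u$ convex [5]. We take $u$ finite on $\mathbb R^d$ with all subgradients in $\Omega$, and write $\log_\mu\nu:=\nabla u-\mathrm{id}$.
- If $\mu$ has a bounded density $\rho$ on $\mathbb R^d$, we set $\bar\rho_\mu(x):=\lim_{r\to0}\operatorname{ess\,sup}_{|z-x|<r}\rho(z)$. This function is upper semicontinuous, vanishes outside $\operatorname{spt}\mu$, and satisfies $\rho\le\bar\rho_\mu$ a.e.
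- $\mathcal H^{d-1}$ is Hausdorff measure, and $\operatorname{osc}_K\chi:=\sup_K\chi-\inf_K\chi$.
- Constants $C,c>0$ may change from line to line. In Sections 2 and 4 they depend only on $\Omega$ and the submanifold.

## 2. Tubular neighborhoods

### 2.1. Submanifolds and their reach

We work in the setting of [14, Assumption 2.1], which we recall in the form that we use.

**Assumption 2.1 (Submanifolds).**

1. **Parameters.** $\mathcal S$ is a compact connected Riemannian manifold, possibly with boundary. It carries a family of minimizing constant speed geodesics $\gamma:[0,1]\to\mathcal S$, called *admissible*, which joins any two points. The length of $\gamma$ is $|\gamma|$.
2. **Embedding.** The map $\theta\mapsto\lambda_\theta\in\mathcal P_{\rm ac}(\Omega)$ is bi-Lipschitz, with image $\Lambda$.
3. **Velocities.** There are linear maps $B_\theta$ from $T_\theta\mathcal S$ to the $C^1$ gradient fields on $\mathbb R^d$. Along admissible geodesics, $v_t:=B_{\gamma(t)}\dot\gamma(t)$ satisfies
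$$\|v_t\|_{L^2(\lambda_{\gamma(t)})}\ge c|\gamma|,\qquad\|v_t\|_{C^1}\le C|\gamma|,\qquad\|\partial_tv_t\|_\infty\le C|\gamma|^2.$$
4. **Consistency.** Along any Lipschitz curve $\gamma$, the flow $\varphi_t$ of $v_t$ pushes $\lambda_{\gamma(0)}$ to $\lambda_{\gamma(t)}$.

Along admissible geodesics, the chain rule and Gronwall's lemma give
$$|\dot\varphi_t|\le C|\gamma|,\qquad|\ddot\varphi_t|\le C|\gamma|^2,\qquad\operatorname{Lip}(\varphi_t^{\pm1})\le e^{C|\gamma|}.\tag{2.1}$$
For $|\gamma|\le c$ one also has
$$\Big|\,\|v_t\|_{L^2(\lambda_{\gamma(t)})}-W(\lambda_{\gamma(0)},\lambda_{\gamma(1)})\Big|\le C|\gamma|^2.\tag{2.2}$$
For $t=0$ this is [14, Proposition 2.12]. It extends to all $t$ by (2.1), because $\|v_t\|_{L^2(\lambda_{\gamma(t)})}=\|\dot\varphi_t\|_{L^2(\lambda_{\gamma(0)})}$.

**Example 2.2 (Smooth geodesic segments).** Let $\lambda$ be absolutely continuous with compact support. Let $\phi\in C_c^\infty(\mathbb R^d)$ with $v:=\nabla\phi\neq0$ in $L^2(\lambda)$. For small $t_0$ and $t\in\mathcal S:=[-t_0,t_0]$, the maps $\Phi_t:=\mathrm{id}+tv$ are diffeomorphisms. Set
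$$\lambda_t:=\Phi_{t\#}\lambda,\qquad B_t\eta:=\eta\,v\circ\Phi_t^{-1}=\eta\,\nabla\big[(\phi+\tfrac t2|v|^2)\circ\Phi_t^{-1}\big].$$
For small $t_0$, the map $\Phi_s\circ\Phi_t^{-1}=\mathrm{id}+(s-t)\,v\circ\Phi_t^{-1}$ is the gradient of a convex function. Hence $W(\lambda_s,\lambda_t)=|s-t|\,\|v\|_{L^2(\lambda)}$, and Assumption 2.1 holds for any $\Omega$ containing the supports. We call $\{\lambda_t\}$ a *smooth geodesic segment* through $\lambda$.

**Definition 2.3 (Reach).** For $\lambda\in\Lambda$, let $\operatorname{reach}(\Lambda,\lambda)$ be the supremum of all $r\ge0$ such that every $\nu\in U_r(\lambda)$ has exactly one $W$-nearest point in $\Lambda$. We denote this point by $P\nu$, and set $\operatorname{reach}(\Lambda):=\inf_{\lambda\in\Lambda}\operatorname{reach}(\Lambda,\lambda)$.

Since $\Lambda$ is compact, nearest points exist, and $P$ is continuous on the set where it is defined. Compactness also gives $\operatorname{reach}(\Lambda)>0$ as soon as the reach is positive at every point.

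### 2.2. Main result

**Theorem 2.4 (Positive reach).** *Let $\Lambda$ satisfy Assumption 2.1, and let $\lambda\in\Lambda$ have a bounded density and support $K$. Assume that*

- *(a) $\bar\rho_\lambda=0$ on $\partial K$, as is the case for a continuous density on $\mathbb R^d$, or*
- *(b) $K$ is convex.*

*Then for every $\varepsilon\in(0,1)$ there is $r>0$ with the following property. For every $\nu\in U_r(\lambda)$, every admissible $\gamma$ whose endpoints $\lambda_i:=\lambda_{\gamma(i)}$, $i=0,1$, lie in $U_r(\lambda)$, and every $t\in[0,1]$,*
$$W(\lambda_{\gamma(t)},\nu)^2\le(1-t)W(\lambda_0,\nu)^2+tW(\lambda_1,\nu)^2-(1-\varepsilon)t(1-t)W(\lambda_0,\lambda_1)^2.\tag{2.3}$$
*In particular $\operatorname{reach}(\Lambda,\lambda)\ge r/2$, and $P$ is $1/2$-Hölder on $U_{r/2}(\lambda)$.*

**Remark 2.5.** The hypotheses concern the single measure $\lambda$. In case (b), the other measures of $\Lambda$ may have non-convex supports. In case (a), the support may have holes or be disconnected.

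### 2.3. Second variation for discrete targets

Let $\mu\in\mathcal P_{\rm ac}(\Omega)$ have a bounded density. Let $\nu\in\mathcal P(\Omega)$ have finite support, consisting of the distinct points $y_i$. By duality there are numbers $c_i$ such that
$$u:=\max_ia_i,\qquad a_i(x):=\langle x,y_i\rangle-c_i,$$
satisfies $(\nabla u)_\#\mu=\nu$. We fix one such choice. The cells $Z_i:=\{u=a_i\}\subset\mathbb R^d$ are polyhedra with non-empty interior. Put $F_{ij}:=Z_i\cap Z_j$ and $e_{ij}:=(y_j-y_i)/|y_j-y_i|$. For any map $p:\mathbb R^d\to\mathbb R^d$, the piecewise constant field $p\circ\nabla u$ has distributional divergence
$$\operatorname{div}(p\circ\nabla u)=\sum_{i<j}\langle p(y_j)-p(y_i),e_{ij}\rangle\,\mathcal H^{d-1}|_{F_{ij}}.\tag{2.4}$$
In particular $\Delta u=\sum_{i<j}|y_j-y_i|\,\mathcal H^{d-1}|_{F_{ij}}$.

For a continuous vector field $v$ and real numbers $\psi_i$, let $G_{ij}(x):=\langle v(x),y_j-y_i\rangle-\psi_j+\psi_i$. Define the *defect*
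$$D(\mu,\nu,v):=\inf_\psi\sum_{i<j}\int_{F_{ij}}\frac{G_{ij}^2}{|y_j-y_i|}\,\bar\rho_\mu\,d\mathcal H^{d-1}.$$
It is homogeneous of degree two in $v$. It bounds the convexity that is lost by reassigning mass between the cells. The next lemma is a one-sided, semi-discrete counterpart of the smooth Hessian formula in [15], and needs no continuity of the density.

**Lemma 2.6.** *Let $\Phi_t$ be Borel maps with $|\Phi_t-\mathrm{id}-tv|\le At^2$ on $\Omega$ for small $|t|$. Then $f(t):=\frac12W(\Phi_{t\#}\mu,\nu)^2$ satisfies*
$$\liminf_{t\to0}\frac{f(t)+f(-t)-2f(0)}{t^2}\ge\|v\|_{L^2(\mu)}^2-2A\,W(\mu,\nu)-D(\mu,\nu,v).$$

*Proof.* Fix $\psi$. Set $a_j^t(x):=\langle\Phi_t(x),y_j\rangle-c_j-t\psi_j$, and $R_t:=\max_ja_j^t-a_i^t$ on the interior of $Z_i$. Kantorovich duality, with the potential that takes the value $\frac12|y_j|^2-c_j-t\psi_j$ at $y_j$, gives
$$f(t)\ge\frac12\int|\Phi_t-\nabla u|^2\,d\mu-\int R_t\,d\mu.$$
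Expand the square and add the inequalities for $t$ and $-t$. The terms linear in $t$ cancel, so
$$f(t)+f(-t)-2f(0)\ge t^2\big(\|v\|_{L^2(\mu)}^2-2A\,W(\mu,\nu)\big)-\int(R_t+R_{-t})\,d\mu+o(t^2).\tag{2.5}$$
With $A':=A\operatorname{diam}\Omega$ we have
$$\int R_t\,d\mu\le\sum_{i\ne j}\int_{Z_i}\big(a_j-a_i+tG_{ij}+A't^2\big)_+\,\bar\rho_\mu\,dx.$$
In the term $(i,j)$, substitute $x=z-|t|s\,e_{ij}$ with $z\in\{a_i=a_j\}$ and $s\ge0$. Then $a_j(x)-a_i(x)=-|t|s|y_j-y_i|$. After division by $t^2$, the integrand in $(z,s)$ is bounded and has bounded support, uniformly for small $t$. Since $\mathbf 1_{Z_i}\bar\rho_\mu$ is upper semicontinuous, the reverse Fatou lemma bounds the upper limit of this term as $t\to0^\pm$ by
$$\int_{F_{ij}}\int_0^\infty\big(\pm G_{ij}(z)-s|y_j-y_i|\big)_+\,ds\;\bar\rho_\mu(z)\,d\mathcal H^{d-1}(z)=\int_{F_{ij}}\frac{(\pm G_{ij})_+^2}{2|y_j-y_i|}\,\bar\rho_\mu\,d\mathcal H^{d-1}.$$
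Sum over both signs and all ordered pairs, using $G_{ji}=-G_{ij}$. Inserting the result into (2.5) and optimizing over $\psi$ proves the claim. $\square$

We now show that the defect is small near $\lambda$. The difficulty comes from outliers of $\nu$. They can create facets of large area near $\partial K$, across which $\nabla u$ has a jump of order one.

**Lemma 2.7.** *Let $\lambda$ be as in Theorem 2.4. Let $\mu_n\in\Lambda$ and finitely supported $\nu_n\in\mathcal P(\Omega)$ both converge to $\lambda$. Let $\phi_n\in C^2(\mathbb R^d)$ with $\|\nabla^2\phi_n\|_\infty\le1$. Then $D_n:=D(\mu_n,\nu_n,\nabla\phi_n)\to0$.*

*Proof.* It suffices to prove this along a subsequence. Write $\bar\rho_n:=\bar\rho_{\mu_n}$. By (2.1), $\mu_n$ is the image of $\lambda$ under a homeomorphism of $\mathbb R^d$ that tends uniformly to the identity, with bi-Lipschitz constant tending to one. So the $\bar\rho_n$ are uniformly bounded and supported in $\Omega$, and
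$$\limsup_n\bar\rho_n(x_n)\le\bar\rho_\lambda(x)\qquad\text{whenever }x_n\to x.\tag{2.6}$$

The potentials $u_n$ are uniformly Lipschitz, so the measures $\Delta u_n$ are uniformly bounded on compact sets. After adding constants and passing to a subsequence, $u_n$ converges locally uniformly to a convex function $u$, and $\nabla u_n\to\nabla u$ a.e. The plans $(\mathrm{id},\nabla u_n)_\#\mu_n$ converge weakly to $(\mathrm{id},\mathrm{id})_\#\lambda$. Hence $z\in\partial u(z)$ for all $z\in K$.

Suppose that $x_n\to x\in K$, $y_n\in\partial u_n(x_n)$ and $y_n\to y$. Then $y\in\partial u(x)$, and monotonicity of $\partial u$ gives
$$\langle y-z,x-z\rangle\ge0\qquad\text{for all }z\in K.\tag{2.7}$$
If $x\in\operatorname{int}K$, this forces $y=x$. Thus $\delta_n(x):=\max_{y\in\partial u_n(x)}|y-x|$ satisfies
$$\delta_n(x_n)\to0\qquad\text{whenever }x_n\to x\in\operatorname{int}K.\tag{2.8}$$

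*Case (a).* Choose $\psi_i:=\phi_n(y_i)$. For $x\in F_{ij}$, the segment $[y_i,y_j]$ lies in $\partial u_n(x)$, so $|G_{ij}(x)|\le\delta_n(x)|y_j-y_i|$. Therefore
$$D_n\le\int\delta_n^2\,\bar\rho_n\,d(\Delta u_n).$$
Since $\bar\rho_\lambda$ vanishes outside $\operatorname{int}K$, (2.6) and (2.8) show that $\delta_n^2\bar\rho_n\to0$ uniformly. Hence $D_n\to0$.

*Case (b).* Let $p$ be the Euclidean projection onto $K$. Take $z=x+s(z'-x)$ in (2.7), with $z'\in K$, and let $s\to0$. This gives $\langle y-x,z'-x\rangle\le0$, that is, $p(y)=x$. Together with (2.6), it follows that $\alpha_n(x):=\max_{y\in\partial u_n(x)}|p(y)-x|$ satisfies
$$\alpha_n^2\,\bar\rho_n\to0\quad\text{uniformly}.\tag{2.9}$$

Write $p_i:=p(y_i)$ and $v:=\nabla\phi_n$, and choose $\psi_i:=\phi_n(p_i)+\langle v(p_i),y_i-p_i\rangle$. Then
$$G_{ij}(x)=\langle v(x)-v(p_j),y_j-y_i\rangle+\big[\phi_n(p_i)-\phi_n(p_j)-\langle v(p_j),p_i-p_j\rangle\big]+\langle v(p_i)-v(p_j),y_i-p_i\rangle.$$
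On $F_{ij}$ we have $|p_i-p_j|\le2\alpha_n$ and $|y_i-p_i|\le\delta_n+\alpha_n$, so
$$|G_{ij}|\le\alpha_n|y_j-y_i|+(2\alpha_n+\delta_n)|p_j-p_i|.$$
Projections onto convex sets satisfy $|p_j-p_i|^2\le\langle p_j-p_i,y_j-y_i\rangle$. By (2.4), $\omega_n:=\operatorname{div}(p\circ\nabla u_n)$ is therefore a measure with $0\le\omega_n\le\Delta u_n$, and
$$D_n\le2\int\alpha_n^2\,\bar\rho_n\,d(\Delta u_n)+2\int(2\alpha_n+\delta_n)^2\,\bar\rho_n\,d\omega_n.\tag{2.10}$$

The first term tends to zero by (2.9). The integrand of the second is uniformly bounded. By (2.6), (2.8) and (2.9), it tends to zero uniformly outside every neighborhood of $\partial K$. The measures $\omega_n$ converge in distributions, hence vaguely, to $\omega:=\operatorname{div}(p\circ\nabla u)\ge0$. It therefore remains to show that $\omega(\partial K)=0$.

Let $\zeta:=(1-\operatorname{dist}(\cdot,K)/h)_+$ with $h>0$. At a.e. $x$, the vector $-\nabla\zeta(x)$ is a non-negative multiple of $x-p(x)$. Moreover $\langle x-p(x),z-x\rangle\le0$ for every $z\in K$. Since $p\circ\nabla u$ takes values in $K$,
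$$\omega(K)\le\int\zeta\,d\omega=-\int\langle\nabla\zeta,p\circ\nabla u\rangle\,dx\le-\int\langle\nabla\zeta,x\rangle\,dx=d\int\zeta\,dx.$$
Letting $h\to0$ gives $\omega(K)\le d\,|K|$. On $\operatorname{int}K$ we have $p\circ\nabla u=\mathrm{id}$, so $\omega(\operatorname{int}K)=d\,|K|$. Hence $\omega(\partial K)=0$. $\square$

### 2.4. Proof of Theorem 2.4

Let $\varepsilon'>0$. By Lemma 2.7 and homogeneity, there is $r'>0$ such that
$$D(\mu,\nu,\nabla\phi)\le\varepsilon'\|\nabla^2\phi\|_\infty^2$$
for all $\mu\in\Lambda\cap U_{r'}(\lambda)$, all finitely supported $\nu\in U_{r'}(\lambda)$ and all $\phi\in C^2(\mathbb R^d)$.

Let $\gamma$ and $\nu$ be as in the theorem, with $\nu$ finitely supported. Since the embedding is bi-Lipschitz, $|\gamma|\le Cr$ and $W(\lambda_{\gamma(t)},\lambda)\le Cr$. We take $r$ so small that $Cr<r'$ and $r<r'$.

For $s\in(0,1)$, apply Lemma 2.6 with $\mu=\lambda_{\gamma(s)}$, $v=v_s$ and $\Phi_t=\varphi_{s+t}\circ\varphi_s^{-1}$. By (2.1) we may take $A=C|\gamma|^2$. The lower symmetric second derivative of $f(s):=\frac12W(\lambda_{\gamma(s)},\nu)^2$ is therefore at least
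$$\|v_s\|^2_{L^2(\lambda_{\gamma(s)})}-C(r+\varepsilon')|\gamma|^2.$$
By (2.2) and $|\gamma|\le CW(\lambda_0,\lambda_1)$, this is at least $(1-\varepsilon)W(\lambda_0,\lambda_1)^2$ when $\varepsilon'$ and $r$ are small. A continuous function with non-negative lower symmetric second derivative is convex. Applied to $f(s)-\frac{1-\varepsilon}2s^2W(\lambda_0,\lambda_1)^2$, this gives (2.3) for finitely supported $\nu$. The general case follows by density.

If $\nu\in U_{r/2}(\lambda)$, all its nearest points lie in $U_r(\lambda)$. By (2.3) with $t=1/2$, they coincide.

Finally, let $\nu,\nu'\in U_{r/2}(\lambda)$ and $\delta:=W(\nu,\nu')<r$. Use (2.3) with $\lambda_0=P\nu$ and $\lambda_1=P\nu'$, bound its left side from below by $W(P\nu,\nu)^2$, and let $t\to0$. Since $W(P\nu',\nu)\le W(P\nu,\nu)+2\delta$, we obtain
$$(1-\varepsilon)W(P\nu,P\nu')^2\le W(P\nu',\nu)^2-W(P\nu,\nu)^2\le4\delta\big(W(P\nu,\nu)+\delta\big)\le6r\delta.\qquad\square$$

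## 3. Non-convex supports

### 3.1. Main result

Motzkin's theorem [19] states that a closed subset of $\mathbb R^d$ is convex if and only if every point has a unique nearest point in it. The next theorem ties this global property of a support to the local geometry of Wasserstein space.

**Theorem 3.1 (Characterization of convex supports).** *Let $K$ be the closure of a bounded connected open set with $C^\infty$ boundary. Let $\lambda\in\mathcal P(K)$ have a density that is bounded above and bounded away from zero on $K$. The following are equivalent.*

- *(i) $K$ is convex.*
- *(ii) $\operatorname{reach}(\Lambda,\lambda)>0$ for every compact convex $\Omega\supset K$ and every $\Lambda\subset\mathcal P_{\rm ac}(\Omega)$ that satisfies Assumption 2.1 and contains $\lambda$.*

*If $K$ is not convex, there are a ball $\Omega$, a smooth geodesic segment $\Lambda$ through $\lambda$, and measures in $\mathcal P_{\rm ac}(\Omega)$ arbitrarily close to $\lambda$ with more than one nearest point in $\Lambda$.*

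**Remark 3.2.** The simplest instance is the uniform measure on a planar annulus, perturbed by a small mass at the center. This mass can be supplied from any part of the inner circle. A deformation concentrated near that circle has little kinetic energy, yet it can bring some part of the circle closer to the center in both time directions. If the density is tapered continuously to zero at the boundary, Theorem 2.4(a) restores positive reach.

### 3.2. Points with two nearest points in $K$

**Lemma 3.3.** *Let $K$ be as in Theorem 3.1 and not convex. Then there exist*

- *disjoint compact sets $A^\pm\subset\partial K$ and measures $\alpha^\pm\in\mathcal P(A^\pm)$ with $\alpha^\pm\le C\mathcal H^{d-1}$,*
- *a probability measure $\sigma$ with compact support in $\mathbb R^d\setminus K$, and*
- *couplings $\pi^\pm$ of $\alpha^\pm$ and $\sigma$ such that $|x-y|=\operatorname{dist}(y,K)$ for $\pi^\pm$-a.e. $(x,y)$.*

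*Proof.* Note that $d\geq2$. Let $n$ be the outer unit normal, and for distinct $x,x'\in\partial K$ set
$$q(x,x'):=\frac{2\langle n(x),x'-x\rangle}{|x'-x|^2},\qquad q(x):=\sup_{x'\ne x}q(x,x'),\qquad\kappa(x):=\limsup_{x'\to x}q(x,x').$$
The function $\kappa$ is the largest principal curvature towards $n$, and is continuous. The function $q\ge\kappa$ is lower semicontinuous. For $R>0$, the point $x$ is nearest in $K$ to $x+Rn(x)$ exactly when $Rq(x)\le1$.

The open set $\{q>0\}$ is non-empty. Otherwise $K$ would have a supporting hyperplane at every boundary point and be convex. On this set define $y(x):=x+n(x)/q(x)$.

*Case 1: the open set $O:=\{q>\max(\kappa,0)\}$ is non-empty.* Let $M$ be the set of points with at least two nearest points in $K$. For $x\in O$, the supremum defining $q(x)$ is attained, so $y(x)\in M$. Moreover, $(x,R)\mapsto x+Rn(x)$ is a local diffeomorphism at $(x,1/q(x))$. Thus $O$ is covered by countably many Lipschitz images of subsets of $M$, and $\mathcal H^{d-1}(M)>0$.

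By a countable decomposition of $M$, there are disjoint compact sets $A^\pm\subset\partial K$ and $k\in\mathbb N$ such that the compact set
$$M_0:=\{y:\operatorname{dist}(y,K)\le k,\ y\text{ has nearest points of }K\text{ in both }A^+\text{ and }A^-\}$$
has positive $\mathcal H^{d-1}$ measure. The functions $q^\pm(x):=\max\{1/k,\max_{x'\in A^\mp}q(x,x')\}$ are Lipschitz on $A^\pm$, and so are the maps $Y^\pm(x):=x+n(x)/q^\pm(x)$. If $x\in A^\pm$ is nearest to $y\in M_0$, then $y=Y^\pm(x)$. In particular $\mathcal H^{d-1}(M_0)<\infty$.

Let $\sigma$ be the normalized restriction of $\mathcal H^{d-1}$ to $M_0$. Choose Borel selections $x^\pm:M_0\to A^\pm$ of nearest points, and put $\pi^\pm:=(x^\pm,\mathrm{id})_\#\sigma$. For Borel $E\subset A^\pm$, the first marginals satisfy $\alpha^\pm(E)\le\sigma(Y^\pm(E))\le C\mathcal H^{d-1}(E)$.

*Case 2: $q=\kappa$ on $\{q>0\}$.* Choose a small open subset of $\{q>0\}$ on which the multiplicity of $\kappa$ takes its minimal value. There $\kappa$ is smooth and has a smooth unit field $e$ of principal directions.

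Let $x(s)$ be an integral curve of $e$, and write $R(s):=1/\kappa(x(s))$ and $y(s):=y(x(s))$. Then $\dot n=-\kappa\dot x$ and $\langle n,\ddot x\rangle=\kappa$, so $\dot y=\dot Rn$. Set $H(s,t):=\frac12|x(s)-y(t)|^2$. On the diagonal,
$$\partial_s^2H=1+\langle x-y,\ddot x\rangle=1-R\kappa=0.$$
Since $H(\cdot,t)$ has a minimum at $t$, also $\partial_s^3H=0$ on the diagonal. Differentiating the identity $(\partial_s^2H)(t,t)=0$ now gives
$$0=\partial_t\partial_s^2H=-\langle\dot y,\ddot x\rangle=-\dot R\kappa.$$
Hence $y$ is constant along the flow of $e$.

Let $A^+$ be a small closed ball in $\partial K$ whose image $A^-$ under a short time of this flow is disjoint from $A^+$. Let $\alpha^+$ be normalized surface measure on $A^+$, and let $\alpha^-$ be its image. Then $\sigma:=y_\#\alpha^+=y_\#\alpha^-$ and $\pi^\pm:=(\mathrm{id},y)_\#\alpha^\pm$ have the required properties. $\square$

### 3.3. Proof of Theorem 3.1

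Theorem 2.4(b) shows that (i) implies (ii). Suppose that $K$ is not convex, and take the objects of Lemma 3.3. For small $\delta>0$ set
$$\nu:=(1-\delta)\lambda+\delta\sigma,\qquad I:=\int\operatorname{dist}(y,K)^2\,d\sigma,\qquad a:=\int\operatorname{dist}(y,K)\,d\sigma>0.$$
Below, $C$ and $C_0$ depend only on $\lambda$ and the objects of the lemma.

**Two nearly optimal plans.** Let $\pi_\delta^\pm$ be the law of $(x-b\delta s\,n(x),y)$, where $(x,y)\sim\pi^\pm$ and $s$ is independent and uniform on $[0,1]$. For small $b\delta$, its first marginal $\alpha_\delta^\pm$ is supported in $K$ and has density at most $C/(b\delta)$. Fix $b$ so large that $\delta\alpha_\delta^\pm\le\lambda/2$.

The trace inequality on hypersurfaces parallel to $\partial K$ and the Poincaré inequality give
$$\Big|\int\zeta\,d(\alpha_\delta^\pm-\lambda)\Big|\le C\|\nabla\zeta\|_{L^2(K)}\qquad\text{for }\zeta\in H^1(K),$$
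uniformly in $\delta$. By the Riesz theorem, the linear interpolation between $\lambda-\delta\alpha_\delta^\pm$ and $(1-\delta)\lambda$ solves the continuity equation with a flux on $K$ of $L^2$ norm at most $C\delta$. Its densities are bounded below on $K$. The Benamou–Brenier formula [3] therefore provides a coupling of these two measures with quadratic cost at most $C\delta^2$. This is the usual comparison of $W$ with the $H^{-1}$ norm [22].

Adding $\delta\pi_\delta^\pm$ to this coupling gives a plan from $\lambda$ to $\nu$. Consequently, for any smooth field $v$ and $\lambda_t:=(\mathrm{id}+tv)_\#\lambda$,
$$W(\lambda_t,\nu)^2\le\delta\int|x+tv(x)-y|^2\,d\pi_\delta^\pm+2t^2\|v\|_{L^2(\lambda)}^2+C\delta^2.\tag{3.1}$$

**Choice of the geodesic.** Let $d_K$ be the signed distance to $\partial K$, positive outside $K$. Take $\beta\in C_c^\infty((-1,1))$ with $\beta(0)=0$ and $\beta'(0)=1$, and a smooth function $\xi$ equal to $\pm1$ on $A^\pm$. For small $h>0$ let
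$$\phi:=h\,\beta(d_K/h)\,\xi\in C_c^\infty(\mathbb R^d),\qquad v:=\nabla\phi.$$
Then $v=\pm n$ on $A^\pm$ and $0<\|v\|_{L^2(\lambda)}^2\le Ch$. We have
$$\int|x-y|^2\,d\pi_\delta^\pm\le I+C\delta,\qquad\int\langle v(x),x-y\rangle\,d\pi_\delta^\pm=\mp a+O_h(\delta).$$
For $\tau>0$, inequality (3.1) with $t=\pm\tau\delta$ and the matching plan gives
$$W(\lambda_{\pm\tau\delta},\nu)^2\le\delta I+\delta^2\big(C_0-2a\tau+2\tau^2\|v\|_{L^2(\lambda)}^2\big)+O_{h,\tau}(\delta^3).$$
Choose $\tau:=(C_0+2)/(2a)$, and then $h$ such that $2\tau^2\|v\|_{L^2(\lambda)}^2\le1$. Let $\Lambda$ be the smooth geodesic segment generated by $\phi$. Let $\Omega$ be a ball whose interior contains $\operatorname{spt}\sigma$ and the supports of all measures in $\Lambda$. For all small $\delta$ we obtain
$$W(\lambda_{\pm\tau\delta},\nu)^2<\delta I=\int\operatorname{dist}(y,K)^2\,d\nu.$$
The strict inequality between the outer terms persists if $\sigma$ is slightly mollified in the definition of $\nu$. We may thus assume that $\nu\in\mathcal P_{\rm ac}(\Omega)$.

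**Failure of uniqueness.** The measures $\nu_s^\pm:=(1-s)\nu+s\lambda_{\pm\tau\delta}$, $s\in[0,1]$, form a continuous path in $\mathcal P_{\rm ac}(\Omega)$ from $\lambda_{-\tau\delta}$ through $\nu$ to $\lambda_{\tau\delta}$. The path stays within $O(\sqrt\delta)$ of $\lambda$. For $s<1$,
$$W(\lambda_{\pm\tau\delta},\nu_s^\pm)^2\le(1-s)W(\lambda_{\pm\tau\delta},\nu)^2<\int\operatorname{dist}(y,K)^2\,d\nu_s^\pm\le W(\lambda,\nu_s^\pm)^2.$$
So $\lambda$ is not a nearest point of any measure on the path; at the two endpoints this is clear. If all these measures had unique nearest points, their projections would form a continuous path in the segment $\Lambda$ from $\lambda_{-\tau\delta}$ to $\lambda_{\tau\delta}$. Such a path passes through $\lambda_0=\lambda$, which is a contradiction. Since $\delta$ is arbitrarily small, $\operatorname{reach}(\Lambda,\lambda)=0$. $\square$

## 4. Local linearization and Lipschitz continuity

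### 4.1. Assumptions and main result

**Assumption 4.1 (Regular families).** In addition to Assumption 2.1, all supports $K_\theta:=\operatorname{spt}\lambda_\theta$ are convex, and the following hold.

1. **Densities.** The density of $\lambda_\theta$ is $\rho_\theta=e^{-V(\theta,\cdot)}\mathbf 1_{K_\theta}$ with $V\in C^2(\mathcal S\times\Omega)$.
2. **Supports.** For all admissible $\gamma$, all $x_0\in K_{\gamma(0)}$, $x_1\in K_{\gamma(1)}$ and $s\in[0,1]$,
$$\operatorname{dist}\big((1-s)x_0+sx_1,K_{\gamma(s)}\big)\le Cs|\gamma|^2.$$

The volumes of the convex sets $K_\theta\subset\Omega$ are then bounded below. So each of them contains a closed ball of a fixed radius $r_0>0$.

**Remark 4.2 (On the condition for the supports).** The second condition holds for a fixed convex support, as in the example on the disk in [14, Section 6.3]. It also holds for translations and dilations of a convex body.

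Another case is $K_\theta=\{x\in\Omega:h(\theta,x)\le0\}$ with $h\in C^2(\mathcal S\times\Omega)$ and $\nabla_x^2h\geq cI$. By Young's inequality, $s\mapsto h(\gamma(s),(1-s)x_0+sx_1)$ has second derivative at least $-C|\gamma|^2$, so it is bounded above by $Cs|\gamma|^2$. Since $\min h(\theta,\cdot)\le-c$, convexity gives $\operatorname{dist}(x,K_\theta)\le Ch(\theta,x)_+$.

**Theorem 4.3.** *Under Assumption 4.1 there is $C$ such that the following hold for $0<r\le1/C$.*

*(i) **Linearization.** For every $\nu\in\mathcal P_{\rm ac}(\Omega)$ and all $\lambda_0,\lambda_1\in\Lambda\cap U_r(\nu)$,*
$$W(\lambda_0,\lambda_1)\le\|\log_\nu\lambda_0-\log_\nu\lambda_1\|_{L^2(\nu)}\le\big(1+Cr^{2/(d+1)}\big)W(\lambda_0,\lambda_1).$$

*(ii) **Projection.** All $\nu_0,\nu_1\in\mathcal P(\Omega)$ at distance less than $r$ from $\Lambda$ have unique nearest points in $\Lambda$, and*
$$W(P\nu_0,P\nu_1)\le\big(1+Cr^{1/(d+1)}\big)W(\nu_0,\nu_1).$$

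In the linearization estimates of [14, Section 2.5], the reference lies on $\Lambda$ and the error is additive. In (i), the reference may have an unbounded density and a disconnected support. The error is also relative, so the estimate remains informative when $W(\lambda_0,\lambda_1)$ is much smaller than $r$.

### 4.2. Generalized geodesics stay close to $\Lambda$

Fix $\nu=g\,dy\in\mathcal P_{\rm ac}(\Omega)$ and an admissible $\gamma$ with endpoints $\lambda_i:=\lambda_{\gamma(i)}$. Let $S_i$ be the optimal map from $\nu$ to $\lambda_i$, and let $L:=\|S_1-S_0\|_{L^2(\nu)}$. Since $(S_0,S_1)_\#\nu$ is a coupling of $\lambda_0$ and $\lambda_1$,
$$c|\gamma|\le W(\lambda_0,\lambda_1)\le L.\tag{4.1}$$

We use two facts from [18, Section 4]. Let $S$ be the gradient of a convex function, with a.e. derivative $DS$. If $S$ pushes $g\,dy$ to $\rho\,dx$, then $g=\rho(S)\det DS$ holds $g\,dy$-a.e. Moreover, for any such gradient and any Borel function $H\ge0$,
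$$\int H(S)\det DS\,dy\le\int H\,dx.\tag{4.2}$$

The next lemma adapts the Jacobian argument for convexity of the entropy along generalized geodesics ([18] and [2, Section 9.3]). It shows that, after a small contraction, the generalized geodesic is close to $\Lambda$ in total variation.

**Lemma 4.4.** *There are $o\in\Omega$ and $0\le a\le C|\gamma|^2$ such that the maps*
$$X_s:=o+\frac{(1-s)S_0+sS_1-o}{1+as}$$
*satisfy, for all sufficiently small $s>0$ and all $\chi\in C(\Omega)$,*
$$\int\chi(X_s)\,d\nu-\int\chi\,d\lambda_{\gamma(s)}\le CsL^2\operatorname{osc}_{K_{\gamma(s)}}\chi.$$

*Proof.* Let $o$ be the center of a ball of radius $r_0$ in $K_{\gamma(0)}$. By (2.1) and convexity, $K_{\gamma(s)}$ contains the ball of radius $r_0/2$ around $o$ for small $s$.

By Assumption 4.1(2), we can write $(1-s)S_0+sS_1=z+as\,w$ with $z\in K_{\gamma(s)}$, $|w|\le r_0/2$ and $a:=2C|\gamma|^2/r_0$. Then $X_s$ is a convex combination of $z$ and $o+w$. Hence $X_s\in K_{\gamma(s)}$ holds $\nu$-a.e.

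Put $V_i:=V(\gamma(i),S_i)$. Concavity of $\log\det$ and the Jacobian equations give, $\nu$-a.e.,
$$\log\det DX_s\ge\log g+(1-s)V_0+sV_1-d\,as.$$
Put $Q:=|\gamma|^2+|S_1-S_0|^2$. Since $V$ is $C^2$ and $|X_s-(1-s)S_0-sS_1|\le Cas$,
$$V(\gamma(s),X_s)\le(1-s)V_0+sV_1+CsQ.$$
Therefore
$$J_s:=\frac{\rho_{\gamma(s)}(X_s)\det DX_s}{g}\ge e^{-CsQ}\ge1-CsQ.$$

We may assume that $\min_{K_{\gamma(s)}}\chi=0$. The map $X_s$ is the gradient of a convex function, so (4.2) with $H=\chi\rho_{\gamma(s)}$ gives $\int\chi(X_s)J_s\,d\nu\le\int\chi\,d\lambda_{\gamma(s)}$. It follows that
$$\int\chi(X_s)\,d\nu-\int\chi\,d\lambda_{\gamma(s)}\le\int\chi(X_s)(1-J_s)\,d\nu\le Cs\operatorname{osc}_{K_{\gamma(s)}}\chi\int Q\,d\nu.$$
By (4.1), $\int Q\,d\nu\le CL^2$. $\square$

We now test this estimate with the Kantorovich potential between $\lambda_0$ and $\nu$. Its oscillation is small even when the transport map is irregular. Let $\nabla u$ be the optimal map from $\lambda_0$ to $\nu$, and set
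$$f(s):=\tfrac12W(\lambda_{\gamma(s)},\nu)^2,\qquad\ell:=\int\langle x-\nabla u(x),v_0(x)\rangle\,d\lambda_0.$$

**Proposition 4.5.** *If $r\le1/C$ and $\lambda_0,\lambda_1\in U_r(\nu)$, then with $\varepsilon:=Cr^{2/(d+1)}$,*
$$\frac{1-\varepsilon}2L^2\le f(1)-f(0)-\ell\le\frac{1+\varepsilon}2W(\lambda_0,\lambda_1)^2.\tag{4.3}$$
*If $\lambda_0$ is a nearest point of $\nu$ in $\Lambda$, then $\ell\ge0$.*

*Proof.* The plan $(\varphi_s,\nabla u)_\#\lambda_0$ and (2.1) give
$$f(s)\le f(0)+s\ell+Crs^2|\gamma|^2+\frac{s^2}2\big(\|v_0\|_{L^2(\lambda_0)}+C|\gamma|^2\big)^2.$$
Letting $s\to0$ proves the last assertion. Taking $s=1$ and using (2.2), (4.1) and $|\gamma|\le Cr$ proves the upper bound.

For the lower bound, let $\chi:=u-\frac12|\cdot|^2$ and $K_0:=K_{\gamma(0)}$. On $K_0$ we have $|\nabla\chi|\le\operatorname{diam}\Omega$, and $\int_{K_0}|\nabla\chi|^2\,dx\le Cr^2$. The constant in Morrey's inequality is uniform over convex subsets of $\Omega$ that contain a ball of radius $r_0$. Hence
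$$\operatorname{osc}_{K_0}\chi\le C\|\nabla\chi\|_{L^{d+1}(K_0)}\le Cr^{2/(d+1)}.$$

The left side in Lemma 4.4 equals
$$\int\big(\chi(X_s)-\chi(S_0)\big)\,d\nu-\int(\chi\circ\varphi_s-\chi)\,d\lambda_0.$$
The function $\chi$ is Lipschitz on $\Omega$ and differentiable $\lambda_0$-a.e. Since $\nabla u\circ S_0=\mathrm{id}$ holds $\nu$-a.e., we have $\nabla\chi(S_0(y))=y-S_0(y)$ for $\nu$-a.e. $y$. Divide by $s$ and let $s\to0$. Dominated convergence gives
$$\int\big\langle y-S_0,\;S_1-S_0-a(S_0-o)\big\rangle\,d\nu+\ell\le Cr^{2/(d+1)}L^2.$$
The term containing $a$ has absolute value at most $Cr|\gamma|^2\le CrL^2$. Therefore
$$f(1)-f(0)=\int\langle S_0-y,S_1-S_0\rangle\,d\nu+\frac12L^2\ge\ell+\frac{1-\varepsilon}2L^2.\qquad\square$$

### 4.3. Proof of Theorem 4.3

Part (i) follows from (4.1) and (4.3).

For part (ii), Theorem 2.4(b) gives $\operatorname{reach}(\Lambda)>0$. So for small $r$, the map $P$ is defined and continuous on the $r$-neighborhood of $\Lambda$. By density we may assume that $\nu_0$ and $\nu_1$ are absolutely continuous. Write $\lambda_i:=P\nu_i$ and $\delta:=W(\nu_0,\nu_1)$.

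If $\delta\ge\sqrt r$, then $W(\lambda_0,\lambda_1)\le\delta+2r\le(1+2\sqrt r)\delta$, which suffices.

If $\delta<\sqrt r$, let $(\nu_s)$ be the geodesic from $\nu_0$ to $\nu_1$. It consists of absolutely continuous measures [18], and $\lambda_0,\lambda_1\in U_{2\sqrt r}(\nu_s)$ for all $s$. Consider the Lipschitz function
$$H(s):=\tfrac12W(\nu_s,\lambda_0)^2-\tfrac12W(\nu_s,\lambda_1)^2.$$
As in [8, Proposition 3.5], the first variation formula for $W^2$ [2, Theorem 8.4.7] and the Cauchy–Schwarz inequality give
$$H'(s)\le\delta\,\|\log_{\nu_s}\lambda_0-\log_{\nu_s}\lambda_1\|_{L^2(\nu_s)}\qquad\text{for a.e. }s.$$
By part (i), this is at most $(1+\varepsilon)\,\delta\,W(\lambda_0,\lambda_1)$ with $\varepsilon=Cr^{1/(d+1)}$.

Now apply Proposition 4.5 at $\nu_0$, and at $\nu_1$ with the roles of $\lambda_0$ and $\lambda_1$ exchanged. In both cases $\ell\ge0$, so $-H(0)$ and $H(1)$ are both at least $\frac{1-\varepsilon}2W(\lambda_0,\lambda_1)^2$. Hence
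$$(1-\varepsilon)W(\lambda_0,\lambda_1)^2\le H(1)-H(0)\le(1+\varepsilon)\,\delta\,W(\lambda_0,\lambda_1).\qquad\square$$

## 5. Additional examples

We construct two smooth geodesic segments of positive reach whose projections are not Lipschitz. Each has convex supports and violates only one of the two numbered conditions in Assumption 4.1.

### 5.1. A reflection argument

Let $d=2$, $K:=[-1,1]^2$ and $\Omega:=[-3,3]^2$. Let $\lambda$ have a bounded positive density on $K$ that depends only on $x_2$. Let $\Lambda=\{\lambda_t\}$ be the smooth geodesic segment generated by a function $\phi$ that is odd in $x_1$, and write $v:=\nabla\phi$ and $\|v\|:=\|v\|_{L^2(\lambda)}$. The reflection $R(x_1,x_2):=(-x_1,x_2)$ satisfies $R_\#\lambda_t=\lambda_{-t}$.

Divide $[-1,1]$ into an odd number $N$ of equal intervals. Let $w$ be the even, convex, piecewise affine function whose slope on each interval is the midpoint of that interval. Fix a non-zero odd function $b\in C_c^\infty((-1/N,1/N))$ with $x_1b(x_1)\ge0$ and $|b|,|b'|,|b''|\le\frac12$. We consider convex potentials of the form
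$$u(x)=w(x_1)+\tfrac12x_2^2+\beta(x),\qquad\nu:=(\nabla u)_\#\lambda\in\mathcal P(\Omega),$$
where $\partial_2\beta$ is even in $x_1$ for $|x_1|>1/N$. Note that $W(\nu,\lambda)\le1/N+\|\nabla\beta\|_{L^2(\lambda)}$.

**Lemma 5.1.** *If $\nu$ is sufficiently close to $\lambda$, then*
$$W(\nu,R_\#\nu)\le2\|\partial_1\beta\|_{L^2(\lambda)},\qquad W(P\nu,PR_\#\nu)\ge\frac1{\|v\|}\Big|\int\langle\nabla\beta,v\rangle\,d\lambda\Big|.$$

*Proof.* The image of $\lambda$ under $x\mapsto(w'(x_1),x_2+\partial_2\beta(x))$ is invariant under $R$. Indeed, the central strip is sent into the axis of reflection, and the map commutes with $R$ elsewhere. This image lies within $\|\partial_1\beta\|_{L^2(\lambda)}$ of $\nu$, which proves the first bound.

Let $f(t):=\frac12W(\lambda_t,\nu)^2$. Since $(x_1-w'(x_1))\,\partial_1\phi$ is odd in $x_1$,
$$\ell:=\int\langle x-\nabla u,v\rangle\,d\lambda=-\int\langle\nabla\beta,v\rangle\,d\lambda.$$
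The plan $(\mathrm{id}+tv,\nabla u)_\#\lambda$ gives $f(t)\le f(0)+t\ell+\frac12t^2\|v\|^2$. By Theorem 2.4(b), $f$ is convex on a fixed interval around $0$. It follows that $f'(0)=\ell$, and that $f(t)\ge f(0)+t\ell$ on this interval.

Write $P\nu=\lambda_{t^*}$. For $\nu$ close to $\lambda$, both $t^*$ and $-\ell/\|v\|^2$ lie in the interval. Thus
$$t^*\ell\le f(t^*)-f(0)\le-\frac{\ell^2}{2\|v\|^2}.$$
By symmetry $PR_\#\nu=\lambda_{-t^*}$, so $W(P\nu,PR_\#\nu)=2|t^*|\,\|v\|\ge|\ell|/\|v\|$. $\square$

### 5.2. A continuous density on a fixed square

Let $\lambda$ have the continuous positive density
$$\rho(x_2):=\frac14\Big(1+\sum_{i\ge1}\frac{\cos(2^i\pi x_2)}{2i^2}\Big)$$
on $K$, and let $\phi=\sin(\pi x_1/2)\sin(\pi x_2/2)$ near $K$. The field $v$ is tangent to the edges of $K$, so all $\lambda_t$ have support $K$.

**Proposition 5.2.** *For this segment, $P$ is not Hölder continuous with any exponent greater than $1/2$ on any neighborhood of $\lambda$.*

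*Proof.* Given the neighborhood, fix $N$ large. For $k:=2^j\pi$ let
$$\beta(x):=k^{-2}\big(x_1^2+b(x_1)\sin(kx_2)\big).$$
The Hessian of $\frac12x_2^2+\beta$ has diagonal entries at least $\frac32k^{-2}$ and $\frac12$, and off-diagonal entries of modulus at most $\frac12k^{-1}$. So $u$ is convex, and $\nu$ and $R_\#\nu$ lie in the neighborhood for large $j$. Lemma 5.1 gives $W(\nu,R_\#\nu)\le Ck^{-2}$.

Every frequency of $\rho$ other than $k$ differs from $k$ by at least $k/2$. One integration by parts therefore gives
$$\int_{-1}^1\cos(kx_2)\cos(\pi x_2/2)\,\rho(x_2)\,dx_2=\frac1{4\pi j^2}+O(k^{-1}).$$
It follows that
$$\int\langle\nabla\beta,v\rangle\,d\lambda=\frac1{8j^2k}\int_{-1}^1b(x_1)\sin(\pi x_1/2)\,dx_1+O(k^{-2}).$$
The last integral is positive. By Lemma 5.1, $W(P\nu,PR_\#\nu)\ge c/(j^2k)$ for large $j$. Letting $j\to\infty$ proves the claim. $\square$

### 5.3. Shearing a uniform square

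Let $\lambda$ be uniform on $K$, and let $\phi=x_1x_2$ near $K$. Each $\lambda_t$ is uniform on a parallelogram, with density $1/(4(1-t^2))$. Thus Assumption 4.1(1) holds.

**Proposition 5.3.** *For this segment, $P$ is not Hölder continuous with any exponent greater than $2/3$ on any neighborhood of $\lambda$.*

*Proof.* Fix $N$ large. The function $g(x_1):=1+x_1^2+b(x_1)$ is positive and convex. For small $h>0$ let
$$\beta(x):=\big(x_2-1+hg(x_1)\big)_+.$$
This function is convex, and $\nabla\beta=(hg',1)\mathbf 1_E$ on $K$, where $E:=\{x\in K:x_2>1-hg(x_1)\}$. Hence $\|\partial_1\beta\|_{L^2(\lambda)}\le Ch^{3/2}$, whereas
$$\int\langle\nabla\beta,v\rangle\,d\lambda=\int_E\big(hg'(x_1)x_2+x_1\big)\,d\lambda=\frac h4\int_{-1}^1x_1b(x_1)\,dx_1+O(h^2).$$
Lemma 5.1 gives $W(\nu,R_\#\nu)\le Ch^{3/2}$ and $W(P\nu,PR_\#\nu)\ge ch$. Let $h\to0$. $\square$

## 6. Conclusion and outlook

The submanifolds of [14] have tubular neighborhoods when their densities are continuous, or bounded with convex supports. These neighborhoods contain discrete measures and measures with outliers. For densities bounded above and below on smooth domains, convexity of the domain is also necessary for this to hold on all submanifolds through the measure. Under the hypotheses of Theorem 2.4 the projection is $1/2$-Hölder and in general no better. For regular families it is asymptotically nonexpansive.

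Several questions remain. The radius in Theorem 2.4 comes from a compactness argument, and sample complexity bounds would require an explicit estimate. We have not treated unbounded densities, or ambient measures with unbounded support. Theorem 3.1 uses the smoothness of $\partial K$ and leaves rough non-convex domains undecided. Finally, we do not know whether the constants in Theorem 4.3 can be improved to $1+O(r)$, as in Euclidean space.
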